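# No Free Calibration: The Complexity of Privacy after Exact Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When exact counts of a table have already been published, Kifer and Machanavajjhala propose calibrating later noise to the sensitivity over *induced neighbors*. They showed that bounding this sensitivity is coNP-hard and conjectured that it is $\Pi_2^p$-complete. We prove the conjecture, even for one cell of an $r\times c\times 3$ table whose two-way marginals were published.

We then determine how much an NP oracle, such as an ideal integer programming solver, can help. Suppose the counts are listed explicitly and cover all cells, and let $n$ be the number of cells that belong to no count published as zero. For every fixed $\gamma>0$, approximating the sensitivity within a factor $n^{1-\gamma}$ is $\Pi_2^p$-hard. With an NP oracle, a factor $O(n\log^6 n)$ is achievable in polynomial time. The same threshold governs arbitrary mechanisms. For a fixed privacy parameter, unless the polynomial hierarchy collapses, no polynomial-time private mechanism with an NP oracle always answers a count query within $n^{1-\gamma}$ times the optimal worst-case error.

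**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; F.1.3 [Complexity Measures and Classes]

**General Terms:** Security, Theory

## 1. INTRODUCTION

Data curators are often obliged to publish some statistics exactly. Kifer and Machanavajjhala [16] showed that such a release can combine with later differentially private answers [11] to expose a whole table. Their remedy is to compare only tables that agree with the published statistics and differ minimally.

A *table* assigns a nonnegative integer to each cell. A *count constraint* fixes the sum over a set of cells, and $\mathcal T_Q$ is the set of tables satisfying a list $Q$ of count constraints. A vector lies *between* two others if it does so, weakly, in every coordinate. The definitions of [16] can then be put as follows.

DEFINITION 1.1. (Induced Neighbors). *Distinct tables $T,T'\in\mathcal T_Q$ are neighbors if no third table of $\mathcal T_Q$ lies between them. We write $\mathrm{dist}_Q$ for distance in the neighbor graph.*

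DEFINITION 1.2. (Privacy and Sensitivity). *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private for $Q$ if $P(\mathcal A(T)\in X)\le e^\epsilon P(\mathcal A(T')\in X)+\delta$ for all neighbors $T,T'$ and all events $X$. It is $\epsilon$-private if $\delta=0$. The sensitivity $S_Q(q)$ of a query $q$ is the maximum of $\|q(T)-q(T')\|_1$ over neighbors, or $0$ if there are none.*

Laplace noise of scale $S_Q(q)/\epsilon$ gives $\epsilon$-privacy, so the curator needs a good upper bound on $S_Q(q)$. For two-way tables with known row and column sums, [16] gives a closed form. For general constraints, it states that deciding $S_Q(q)>0$ is NP-hard and conjectures that bounding the sensitivity is $\Pi_2^p$-complete [16, Section 4.4]. To our knowledge, later hardness results, including those for Blowfish privacy [14], have stayed at the level of NP.

The difference matters, because a curator faced with an NP-complete problem can still hand it to a solver. This suggests three questions:

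- Does an NP oracle suffice to compute the sensitivity?
- If not, how well can it approximate the sensitivity?
- Can another mechanism match the Laplace mechanism without computing the sensitivity at all?

We answer all three. Call a cell *live* if it belongs to no constraint of value zero, and let $n$ be the number of live cells. Our contributions are that we (1) prove the conjecture for a single cell of an $r\times c\times3$ table with published two-way marginals, (2) show that approximation within $n^{1-\gamma}$ is still $\Pi_2^p$-hard, (3) show that this factor is out of reach for every polynomial-time mechanism with an NP oracle, for fixed $\epsilon$ and $\delta<1/(1+e^\epsilon)$, unless the polynomial hierarchy collapses, and (4) achieve the factor $O(n\log^6 n)$ with an NP oracle, for any explicit list of counts covering all cells and any efficiently computable integer-valued query.

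The last result may be the least expected. Being neighbors means that a certain table does *not* exist, which should have no short proof in general. We show that every pair of neighbors nevertheless has a short proof of being at distance $O(n\log^6 n)$, a bound that does not depend on the size of the counts.

Section 2 collects basic facts. Section 3 proves the lower bounds, and Section 4 proves that their exponent is optimal. We discuss related work in Section 5.

## 2. NEIGHBORS AND NOISE

Throughout, each constraint is given by a list of cells and a value in binary. We assume that $\mathcal T_Q\ne\emptyset$ and that every cell occurs in some constraint, as happens when the number of tuples is public. Tables in $\mathcal T_Q$ then have polynomial bit length. An *$\alpha$-approximation* of $S$ is a number in $[S,\alpha S]$. The query $q_{all}$ returns the whole table.

LEMMA 2.1. *Any distinct $T,T'\in\mathcal T_Q$ are joined by a path of neighbors along which every cell count is monotone.*

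PROOF. If they are not neighbors, take a third table between them and apply induction on $\|T-T'\|_1$ to the two resulting pairs. □

In particular,
$$\|q(T)-q(T')\|_1\le S_Q(q)\,\mathrm{dist}_Q(T,T'). \tag{1}$$

For a real-valued query, the *error* of $\mathcal A$ is $\max_{T\in\mathcal T_Q}E|\mathcal A(T)-q(T)|$. The following standard argument shows that, for fixed $\epsilon$, the optimal error is within a constant factor of the sensitivity.

PROPOSITION 2.1. *The Laplace mechanism has error $S_Q(q)/\epsilon$, and every $\epsilon$-private mechanism has error at least $S_Q(q)/(2+2e^\epsilon)$.*

PROOF. The first claim is immediate. For the second, take neighbors $T,T'$ attaining $S=S_Q(q)>0$. Let $p$ be the larger of their two probabilities of erring by at least $S/2$. Privacy, applied to the open interval of radius $S/2$ around $q(T)$, gives $1-p\le e^\epsilon p$. The error is at least $pS/2$. □

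## 3. LOWER BOUNDS

We reduce from deciding the truth of sentences $\Phi=\forall x\,\exists y\,\varphi(x,y)$, where $\varphi$ is a CNF with $m\geq 1$ clauses of at most three literals. This problem is $\Pi_2^p$-complete [24]. We may assume that every variable is used and that no clause mentions a variable twice. We may also assume that every clause has a $y$-literal, since otherwise $\Phi$ is false and can be replaced by $\exists y\,(y\wedge\neg y)$.

THEOREM 3.1. (Sensitivity Gap). *Given $\Phi$ and an integer $M\ge2$, one can construct, in time polynomial in $m$ and $M$, the two-way marginals $Q$ of an $r\times c\times3$ table, a query $q$ that counts one cell, and tables $T_0,T_1\in\mathcal T_Q$ with $q(T_0)=0$ and $q(T_1)=M$. The number $n$ of live cells and the number $N$ of tuples are both $O(mM)$, and:*

- *if $\Phi$ is true, then $S_Q(q)=1$ and $\mathrm{dist}_Q(T_0,T_1)\ge M$;*
- *if $\Phi$ is false, then $S_Q(q)=M$ and $\mathrm{dist}_Q(T_0,T_1)\le2$.*

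We first obtain this gap for a system of equations and then turn the system into a table. Two distinct solutions of a system are called neighbors if no third solution lies between them.

### 3.1 A Chain of Locks

The system has *ports* $a_1,\dots,a_M\in\{0,1\}$ and two counters $t,\bar t\in\{0,\dots,M\}$. For $1\le i<M$, ports $a_i$ and $a_{i+1}$ are joined by *block* $i$. This block has a variable $z_{i,\ell}\in\{0,1\}$ for every literal $\ell$ and a variable $s_{i,C}\in\{0,\dots,4\}$ for every clause $C$. The equations are
$$
\begin{aligned}
z_{i,x_j}+z_{i,\neg x_j}&=a_i &&\text{for each universal variable }x_j,\\
z_{i,y_j}+z_{i,\neg y_j}&=a_i+a_{i+1} &&\text{for each existential variable }y_j,\\
s_{i,C}&=1-a_i+\sum_{\ell\in C}z_{i,\ell} &&\text{for each clause }C,\\
t+\bar t&=M+\sum_{i=1}^M a_i .
\end{aligned}
$$

Let $X_C(x)$ and $Y_C(y)$ count the true $x$-literals and the true $y$-literals of $C$. Let $L_C\ge1$ be the total number of $y$-literals of $C$. The possible states of a block are exactly the following, where $x$ and $y$ range over all truth assignments.

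| $(a_i,a_{i+1})$ | $z$ on $x$-literals | $z$ on $y$-literals | $s_{i,C}$ |
|---|---|---|---|
| $(0,0)$ | all $0$ | all $0$ | $1$ |
| $(1,0)$ | values under $x$ | values under $y$ | $X_C(x)+Y_C(y)$ |
| $(0,1)$ | all $0$ | complements of the values under $y$ | $1+L_C-Y_C(y)$ |
| $(1,1)$ | values under $x$ | all $1$ | $X_C(x)+L_C$ |

We call the first state $\mathrm{off}$ and the last $\mathrm{on}(x)$. A counterexample $x$ to $\Phi$ locks the two ports together, in the following sense.

LEMMA 3.1. *If some $y$ satisfies $\varphi(x,y)$, then between $\mathrm{off}$ and $\mathrm{on}(x)$ there is a state with ports $(1,0)$ and a state with ports $(0,1)$. Otherwise there is neither.*

PROOF. A state with ports $(1,0)$ lies between them exactly when it uses the same $x$ and, for every $C$,
$$1\le X_C(x)+Y_C(y)\le X_C(x)+L_C .$$
A state with ports $(0,1)$ lies between them exactly when, for every $C$,
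$$1\le 1+L_C-Y_C(y)\le X_C(x)+L_C .$$
Since $Y_C(y)\le L_C$, each condition is equivalent to $X_C(x)+Y_C(y)\ge1$ for every $C$. □

Let $Z_0$ and $Z_1$ be the solutions in which all blocks are off, with $(t,\bar t)=(0,M)$ and $(t,\bar t)=(M,0)$ respectively.

LEMMA 3.2. *If $\Phi$ is false, then $Z_0$ and $Z_1$ have a common neighbor in which $t=M$.*

PROOF. Choose $x$ for which no $y$ satisfies $\varphi$. Let $Z_*$ be the solution with every block in state $\mathrm{on}(x)$ and $t=\bar t=M$. Fix $b\in\{0,1\}$ and consider a solution between $Z_b$ and $Z_*$. By Lemma 3.1, consecutive ports are equal, so all ports are equal.

If the ports are $0$, every block is off. If they are $1$, every block is in state $\mathrm{on}(x)$, because the $x$-literals that are false under $x$ have value $0$ at both ends. One counter equals $M$ in both $Z_b$ and $Z_*$, and the last equation determines the other. The solution is therefore $Z_b$ or $Z_*$. □

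When $\Phi$ is true, we have to control every pair of solutions, including pairs whose ports move in different directions.

LEMMA 3.3. *If $\Phi$ is true, neighbors differ by at most $1$ in $t$.*

PROOF. Let $Z,Z'$ be solutions, write $\Delta$ for the change from $Z$ to $Z'$, and suppose $\Delta t\ge2$. It suffices to find a solution $Z''$ between them with $t(Z'')=t(Z)+1$. If $\Delta\bar t<0$, obtain $Z''$ from $Z$ by moving one unit from $\bar t$ to $t$.

Otherwise $\sum_i\Delta a_i=\Delta t+\Delta\bar t>0$. Partition $\{i:\Delta a_i\ne0\}$ into maximal runs of consecutive indices along which $\Delta a_i$ alternates in sign. Each run sums to $-1$, $0$ or $1$. Hence some run $I$ sums to $1$, and it begins and ends with $+1$.

Let $Z''$ take its ports in $I$ from $Z'$ and its other ports from $Z$. Set $t(Z'')=t(Z)+1$ and $\bar t(Z'')=\bar t(Z)$, so that the last equation holds.

It remains to fill in the blocks, which can be done independently once the ports are fixed. If both ports of a block agree with $Z$, copy the block from $Z$. Failing that, if both agree with $Z'$, copy it from $Z'$. In the remaining case, one port is an endpoint of $I$, and the other lies outside $I$ and has nonzero change. By maximality of $I$, both changes are $+1$. So the block is off in $Z$ and in some state $\mathrm{on}(x)$ in $Z'$. As $\Phi$ is true, Lemma 3.1 supplies a state between these two with the required ports. □

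### 3.2 From Equations to Marginals

De Loera and Onn [8] showed that $r\times c\times3$ tables can represent any bounded integer program. We give a version of their result that keeps track of neighbors and of size. We call the values of the three attributes rows, columns and layers.

LEMMA 3.4. *Consider equations with coefficients in $\{0,\pm1\}$ over integer variables $0\le v\le U_v$, together with one solution. For each $v$, let $k_v\ge1$ be an integer at least the number of equations containing $v$. In time polynomial in the input size and $\sum_v k_v$, one can construct two-way marginals $Q$ of an $r\times c\times3$ table and a bijection $Z\mapsto T(Z)$ from the solutions onto $\mathcal T_Q$ with these properties:*

1. *for each $v$, there are $6k_v$ cells holding $v$ and $6k_v$ cells holding $U_v-v$;*
2. *no other cell is live.*

*In particular, the bijection preserves betweenness in both directions, and hence neighbors.*

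PROOF. Rewrite each equation as "a sum of terms equals a constant," where each term is some $v$ or $U_v-v$.

Create rows $(v,j)$ for $j\in\mathbb Z/2k_v\mathbb Z$. Row $(v,j)$ represents $v$ if $j$ is even and $U_v-v$ if $j$ is odd. Create one column for each equation. For each term of that equation, assign to the column a previously unassigned row representing the term. Assign all remaining rows to one spare column. Finally, for each $(v,j)$, create a *link column* that meets rows $(v,j)$ and $(v,j+1)$, and call it even or odd according to $j$. Every row meets one even link and one odd link.

Given a solution $Z$, a row of $v$ whose term has value $p$ receives the following entries, and zeros elsewhere.

| | layer 1 | layer 2 | layer 3 |
|---|---|---|---|
| assigned column | $p$ | $U_v-p$ | $0$ |
| even link | $0$ | $p$ | $U_v-p$ |
| odd link | $U_v-p$ | $0$ | $p$ |

We check that the marginals of this table $T(Z)$ do not depend on $Z$. Each row–layer sum is $U_v$. Each row–column sum is $U_v$ in the three listed columns and $0$ elsewhere. Even links have layer sums $(0,U_v,U_v)$, and odd links have $(U_v,0,U_v)$. The layer sums of an equation column are fixed by its equation. The terms of all rows add up to $\sum_v k_vU_v$, so the sums of the spare column are fixed too. Let $Q$ be these marginals, computed from the given solution.

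Conversely, take a table in $\mathcal T_Q$. The zero row–column and column–layer sums leave at most the six displayed cells live in each row. The row–column and row–layer sums then force the displayed pattern, with one integer $p\in[0,U_v]$ per row. The link columns force the parameters of consecutive rows to add up to $U_v$, so all rows of $v$ encode the same value of $v$. The layer-1 sums of the equation columns say that these values form a solution. □

PROOF OF THEOREM 3.1. Apply Lemma 3.4 to the system of Section 3.1, with $k_v$ equal to the number of occurrences of $v$. There are $O(mM)$ occurrences in total. Every variable has $U_v\le4$ except the two counters, which occur once each. Thus $n\le12\sum_v k_v$ and $N=6\sum_vk_vU_v$ are both $O(mM)$.

Let $q$ count a cell holding $t$, and let $T_b=T(Z_b)$. If $\Phi$ is false, the claims follow from Lemma 3.2 and $0\le t\le M$. If $\Phi$ is true, Lemma 3.3 gives $S_Q(q)\le1$. Inequality (1) then gives $S_Q(q)=1$ and $\mathrm{dist}_Q(T_0,T_1)\ge M$. □

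### 3.3 The Complexity of Sensitivity

THEOREM 3.2. *For every fixed integer $\tau\ge1$, deciding whether a count query has $S_Q(q)\le\tau$ is $\Pi_2^p$-complete. For every fixed $\gamma\in(0,1)$, it is $\Pi_2^p$-hard to approximate*

1. *the sensitivity of a single cell within $(n+N)^{1-\gamma}$;*
2. *the distance $\mathrm{dist}_Q$ between two given tables within $(n+N)^{1-\gamma}$;*
3. *$S_Q(q_{all})$ within $n^{1-\gamma}$.*

*All hardness claims hold for the two-way marginals of $r\times c\times3$ tables, even with counts written in unary.*

PROOF. We have $S_Q(q)\le\tau$ exactly when, *for all* $T,T'\in\mathcal T_Q$ with $|q(T)-q(T')|>\tau$, there *exists* a third table of $\mathcal T_Q$ between them. This gives membership in $\Pi_2^p$, also when $\tau$ is part of the input. Hardness is Theorem 3.1 with $M=\tau+1$.

For the other claims, write $n+N\le c_0mM$ with $c_0\geq 1$. For any constant $H\geq 1$, the choice $M=\lceil(Hc_0m)^{1/\gamma}\rceil+1$ is polynomial in $m$ and gives
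$$(n+N)^{1-\gamma}\le c_0m\,M^{1-\gamma}\le M/H. \tag{2}$$
The gaps in Theorem 3.1 are at least $M/2$, so $H=3$ proves claims 1 and 2.

For claim 3, put $R=\sum_{v\ne t}k_vU_v=O(mM)$ and apply Lemma 3.4 with $k_t=R$ instead. We still have $n=O(mM)$, and
$$\|T(Z)-T(Z')\|_1=12\sum_vk_v|\Delta v| .$$
By Lemmas 3.3 and 3.2, $S_Q(q_{all})\le24R$ if $\Phi$ is true, and $S_Q(q_{all})\ge12RM$ if it is false. The gap is again $M/2$, and we choose $M$ as before, with $n$ in place of $n+N$. □

Claim 2 concerns the score of the exponential mechanism in [16], so the theorem applies to both algorithms proposed there.

Three layers are necessary for the gap in Theorem 3.1. With two layers, the difference of two consistent tables is determined by its first layer, which has zero row and column sums and hence contains an alternating cycle. Neighbors therefore differ by at most $1$ in each cell.

### 3.4 A Lower Bound for All Mechanisms

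A mechanism need not compute the sensitivity, and it may adapt its noise to the data. Theorem 3.2 alone does not exclude this. What excludes it is that the tables $T_0,T_1$ in Theorem 3.1 are explicit, while the path that may join them is hidden. For mechanisms, polynomial time means expected polynomial time.

THEOREM 3.3. (No Free Calibration). *Fix $\epsilon>0$, $0\le\delta<1/(1+e^\epsilon)$ and $\gamma\in(0,1)$. Let $\mathcal A$ be a randomized polynomial-time algorithm with an NP oracle. Its input consists of two-way marginals $Q$ of an $r\times c\times3$ table, a single-cell query $q$, and $T\in\mathcal T_Q$. Suppose that for every $Q$ and $q$ it is $(\epsilon,\delta)$-private for $Q$ and has error at most $n^{1-\gamma}S_Q(q)/\epsilon$. Then the polynomial hierarchy collapses to $\mathrm{BPP}^{\mathrm{NP}}$.*

PROOF. Given $\Phi$, build the instance of Theorem 3.1 with $M$ as in (2). Let $p_b=P(\mathcal A(Q,q,T_b)\ge M/2)$.

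If $\Phi$ is false, applying privacy along a path of length at most two gives
$$p_1-e^{2\epsilon}p_0\le(1+e^\epsilon)\delta<1 .$$
If $\Phi$ is true, the error is at most $M/(H\epsilon)$. By Markov's inequality, $p_0$ and $1-p_1$ are at most $2/(H\epsilon)$. Hence
$$p_1-e^{2\epsilon}p_0\ge1-\frac{2(1+e^{2\epsilon})}{H\epsilon}.$$
For a large enough constant $H$, these two bounds are separated by a positive constant. A constant number of runs on $T_0$ and $T_1$ then decides $\Phi$ with probability $0.9$. Cutting off the computation at ten times its polynomial bound on expected time loses at most $0.1$.

Thus $\Pi_2^p$, and so $\Sigma_2^p$, is contained in $\mathrm{BPP}^{\mathrm{NP}}$. The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}=\mathrm{BPP}$ [25] relativizes, and relative to SAT it gives the collapse. □

## 4. A MATCHING UPPER BOUND

We now show that the exponent in Section 3 cannot be raised above $1$. Put $B(n)=c_1n\lceil\log_2 2n\rceil^6$ for a sufficiently large absolute integer constant $c_1$.

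THEOREM 4.1. (Certificates of Closeness). *There is a deterministic polynomial-time verifier, with input $Q$, tables $T,T'\in\mathcal T_Q$ and a certificate, such that:*

- *if $T,T'$ are neighbors, it accepts some certificate of polynomial length;*
- *if it accepts, then $\mathrm{dist}_Q(T,T')\le B(n)$.*

The idea is as follows. The real-valued tables between two neighbors form a polytope with no integer point in its relative interior. Such a polytope is thin in some integer direction $w$, so few steps of a monotone path can change $w\cdot T$. We restrict attention to the remaining steps and repeat.

Done one direction at a time, this charges about $n$ steps per dimension and gives a quadratic bound. To get a nearly linear bound, we find a $d$-dimensional lattice of thin directions. We then use parity checks to dispose of all $d$ dimensions at a total charge of $O(d\log^6 n)$ steps.

### 4.1 A Lattice of Thin Directions

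For a compact convex set $K$, let $\mathrm{wd}_K(w)=\max_{x,x'\in K}w\cdot(x-x')$. If $K$ is full-dimensional, this is a norm whose unit ball is the polar body $(K-K)^\circ$.

For a full-rank lattice $\Lambda\subset\mathbb R^k$, let $\Lambda^*$ be its dual, and let $\mu(\Lambda,K)$ be the least $\lambda$ with $\Lambda+\lambda K=\mathbb R^k$. Write $\Pi_W$ for orthogonal projection onto $W$. The following are equivalent: $\Pi_W\Lambda$ is a lattice, $W^\perp$ is spanned by vectors of $\Lambda$, and $W$ is spanned by vectors of $\Lambda^*$. In that case the dual of $\Pi_W\Lambda$ is $\Lambda^*\cap W$. Volumes are taken in the relevant subspace.

We use three published results.

- **Subspace flatness** (Reis and Rothvoss [21], sharpening Kannan and Lovász [15]). There is a number $\rho=O(\log^3 2n)$ such that, for every full-rank lattice $\Lambda$ and convex body $K$ in dimension at most $n$, some nonzero subspace $W$, for which $\Pi_W\Lambda$ is a lattice, satisfies
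$$\mu(\Lambda,K)\le\rho\left(\frac{\det\Pi_W\Lambda}{\mathrm{vol}\,\Pi_WK}\right)^{1/\dim W}.$$
- **Rogers–Shephard** [22]. Every convex body $K\subset\mathbb R^d$ has $\mathrm{vol}(K-K)\le4^d\,\mathrm{vol}(K)$.
- **Bourgain–Milman** [3]. Every origin-symmetric convex body $K\subset\mathbb R^d$ has $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\ge(c_2/d)^d$, for an absolute constant $c_2>0$.

LEMMA 4.1. *Let $1\le k\le n$, and let $K\subset\mathbb R^k$ be a convex body whose interior misses a full-rank lattice $\Lambda$. There is a subspace $W$ of dimension $d\ge1$, spanned by $\Gamma=\Lambda^*\cap W$, such that every coset of $2\Gamma$ in $\Gamma$ contains a vector $w$ with $\mathrm{wd}_K(w)\le c_3\,d\log^6 2n$. Here $c_3$ is an absolute constant.*

PROOF. Let $D=(K-K)^\circ$ and $\kappa=4\rho/c_2$. For a subspace $W$ spanned by vectors of $\Lambda^*$, put
$$\nu(W)=\frac{\det(\Lambda^*\cap W)}{\mathrm{vol}(D\cap W)},\qquad\nu(\{0\})=1 .$$
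Call such a subspace *dense* if $d=\dim W\ge1$ and $\nu(W)\le(\kappa d)^d$.

We first show that a dense subspace exists. For $\lambda<1$, some translate of $\lambda K$ lies in the interior of $K$ and so misses $\Lambda$. Hence $\mu(\Lambda,K)\ge1$. Subspace flatness gives a subspace $W$, of some dimension $d\geq 1$, with
$$\mathrm{vol}\,\Pi_WK\le\rho^d\det\Pi_W\Lambda=\frac{\rho^d}{\det(\Lambda^*\cap W)}.$$
The polar of $\Pi_W(K-K)$ within $W$ is $D\cap W$. The two volume inequalities therefore give
$$\mathrm{vol}(D\cap W)\ge\frac{(c_2/d)^d}{4^d\,\mathrm{vol}\,\Pi_WK}\ge\frac{\det(\Lambda^*\cap W)}{(\kappa d)^d},$$
so $W$ is dense.

Now let $W$ be a dense subspace of least dimension $d$, and put $\Gamma=\Lambda^*\cap W$. Apply subspace flatness a second time, to $\Gamma$ and $D\cap W$. It gives a subspace $Y\subseteq W$ of dimension $f\ge1$. The orthogonal complement $U$ of $Y$ in $W$ is spanned by vectors of $\Gamma$ and has dimension $u=d-f$. We have
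$$\det\Gamma=\det(\Gamma\cap U)\det\Pi_Y\Gamma,\qquad \mathrm{vol}(D\cap W)\le\mathrm{vol}(D\cap U)\,\mathrm{vol}\,\Pi_Y(D\cap W).$$
The inequality holds because, by Brunn–Minkowski, the central section of a symmetric convex body is the largest of its parallel sections.

If $u\ge1$, then $U$ is not dense, and so
$$\frac{\det\Pi_Y\Gamma}{\mathrm{vol}\,\Pi_Y(D\cap W)}\le\frac{\nu(W)}{\nu(U)}\le\frac{(\kappa d)^d}{(\kappa u)^u}=(\kappa d)^f\Big(1+\frac fu\Big)^u\le(e\kappa d)^f .$$
If $u=0$, the left side is $\nu(W)\le(\kappa d)^f$. In both cases $\mu(\Gamma,D\cap W)\le e\rho\kappa d$.

Finally, for any $v\in\Gamma$ there is $v'\in\Gamma$ with $\mathrm{wd}_K(v/2-v')\le e\rho\kappa d$. The vector $w=v-2v'$ lies in the coset of $v$ and has width at most $2e\rho\kappa d=O(d\log^6 2n)$. □

### 4.2 The Verifier

We need two algorithmic tools. The first is an explicit small-bias set [2]. In time polynomial in $d$, one can construct a multiset $\mathcal C_d\subseteq\{0,1\}^d$ such that every nonzero vector modulo $2$ has odd inner product with at least a quarter of its members.

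The second is a standard use of basis reduction. It prevents bit lengths from compounding from round to round.

LEMMA 4.2. *Given a rational subspace $E\subseteq\mathbb R^n$ and an integer $L\ge1$, one can compute in polynomial time a subspace $\mathrm{trim}(E)\subseteq E$ that contains every integer vector of $E$ of Euclidean length at most $L$. It is given by a basis of integer vectors of length at most $2^{n/2}L$.*

PROOF. Compute an LLL-reduced basis $b_1,b_2,\dots$ of $E\cap\mathbb Z^n$, with Gram–Schmidt vectors $b_i^*$. It satisfies $\|b_j\|^2\le2^{i-1}\|b_i^*\|^2$ for $j\le i$ [19]. Let $i$ be the last index with $\|b_i^*\|\le L$, or $0$ if there is none, and output $b_1,\dots,b_i$. A lattice vector whose last nonzero coefficient has index $j>i$ has length at least $\|b_j^*\|>L$. □

Discard the cells that are not live, and let $A$ be the constraint matrix of $Q$. The verifier accepts at once if $T=T'$. Otherwise put $g=T'-T$ and $L=\|g\|_1$, and let $[0,g]$ be the box of real vectors between $0$ and $g$.

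The verifier starts from $E_1=\mathrm{trim}(\ker A)$. In round $j$ it does the following.

1. Set $P_j=[0,g]\cap E_j$. If $P_j=\{0\}$, stop.
2. Read from the certificate a number $d=d_j\in\{1,\dots,n\}$, vectors $u_1,\dots,u_d\in\mathbb Z^n$, and a vector $\alpha_\sigma\in\mathbb Z^d$ for each $\sigma\in\mathcal C_d$. Reject unless $\alpha_\sigma\equiv\sigma\pmod2$ for every $\sigma$.
3. Form $w_\sigma=\sum_i\alpha_{\sigma,i}u_i$ and compute $\beta_j=\max_\sigma\mathrm{wd}_{P_j}(w_\sigma)$.
4. Set $E_{j+1}=\mathrm{trim}(E_j\cap\{u_1,\dots,u_d\}^\perp)$.

It accepts if it stops after $J\le n$ complete rounds and $4\sum_{j\le J}\beta_j\le B(n)$, and rejects otherwise. Steps 1 and 3 are linear programs, so it runs in polynomial time.

PROOF OF THEOREM 4.1. *Soundness.* Suppose the verifier accepts. Let $h_1,\dots,h_\ell$ be the steps of a monotone path from Lemma 2.1. They are nonzero integer vectors in $\ker A$, and every subset of them has its sum in $[0,g]$. In particular each has length at most $L$, so each lies in $E_1$. None lies in $E_{J+1}$, since $P_{J+1}=\{0\}$. The sets
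$$I_j=\{i:h_i\in E_j\setminus E_{j+1}\},\qquad 1\le j\le J,$$
therefore partition $\{1,\dots,\ell\}$.

Fix a round $j$ and $i\in I_j$. By Lemma 4.2, the integer vector $(u_1\cdot h_i,\dots,u_d\cdot h_i)$ is nonzero. Write it as $2^a v$, where $v$ is integral and nonzero modulo $2$. For at least a quarter of the $\sigma\in\mathcal C_d$, the number $\alpha_\sigma\cdot v$ is odd, and then $|w_\sigma\cdot h_i|\ge1$. By averaging, some $\sigma$ satisfies
$$\sum_{i\in I_j}|w_\sigma\cdot h_i|\ge|I_j|/4 .$$
Let $h^+$ and $h^-$ be the sums of those $h_i$, $i\in I_j$, on which $w_\sigma$ is positive and negative respectively. Both lie in $P_j$, and the left side above equals $w_\sigma\cdot(h^+-h^-)\le\beta_j$. Summing over rounds gives $\ell\le4\sum_j\beta_j\le B(n)$.

*Completeness.* Let $T,T'$ be neighbors, and suppose $P_j\ne\{0\}$. Let $F$ be the linear span of $P_j$, which is also its affine hull. Since $F$ is rational, $\Lambda=F\cap\mathbb Z^n$ has full rank in $F$.

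If $h\in P_j$ is integral, then $T+h$ is a table of $\mathcal T_Q$ between $T$ and $T'$, so $h\in\{0,g\}$. These two points are vertices of the box, so neither is in the relative interior of $P_j$. Lemma 4.1 thus applies inside $F$. It gives a subspace $W$ and a lattice $\Gamma=\Lambda^*\cap W$, whose rank we take as $d_j$.

Every vector of $\Lambda^*$ agrees, as a functional on $F$, with an integer vector. To see this, extend a basis of $\Lambda$ to a basis of $\mathbb Z^n$ and let the functional vanish on the added vectors. Let $u_1,\dots,u_{d_j}$ be such lifts of a basis of $\Gamma$. Each $\sigma\in\mathcal C_{d_j}$ specifies a coset of $2\Gamma$ in this basis. Let $\alpha_\sigma$ be the coordinate vector of the representative given by Lemma 4.1. Then
$$\beta_j\le c_3\,d_j\log^6 2n .$$
The $u_i$ are linearly independent as functionals on $F\subseteq E_j$, so $\dim E_{j+1}\le\dim E_j-d_j$. The verifier therefore stops after at most $n$ complete rounds, with $\sum_jd_j\le n$. It accepts provided $c_1$ is large enough.

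*Length of the certificate.* By Lemma 4.2, the description of $P_j$ has length bounded by one polynomial in the input size, independent of $j$. Call an object *small* if it has such a bound. We use the standard polynomial size bounds for vertices, linear systems and Hermite normal forms [23]. They show that the vertices of $P_j$ are small, that $\Lambda$ and $\Lambda^*$ have small bases, and that the basis of $\Lambda$ has a small extension to a basis of $\mathbb Z^n$.

Let $w$ be a coset representative from Lemma 4.1. Since $0\in P_j$, we have $|w\cdot p|\le c_3n\log^6 2n$ at every vertex $p$ of $P_j$. The vertices span $F$ and $w\in F$, so $\|w\|$ is at most exponential in a fixed polynomial. As $w\in\Lambda^*$, it is small.

The representatives generate $\Gamma/2\Gamma$, so some $d_j$ of them are linearly independent and span $W$. Hence $\Gamma=\Lambda^*\cap W$ has a small basis, and we use this basis above. The lifts $u_i$ and the coordinates $\alpha_\sigma$ are then small. □

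### 4.3 Calibration with an NP Oracle

THEOREM 4.2. *Let $q$ be a query with integer vector values, given by a Boolean circuit. With an NP oracle, a $B(n)$-approximation $\hat S$ of $S_Q(q)$ can be computed from $Q$ and $q$ in deterministic polynomial time.*

PROOF. Let $\hat S$ be the maximum of $\|q(T)-q(T')\|_1$ over pairs in $\mathcal T_Q$ that have an accepted certificate within the polynomial length bound of Theorem 4.1. The statement $\hat S\ge\tau$ is in NP, so binary search finds $\hat S$. Completeness gives $\hat S\ge S_Q(q)$. Soundness and (1) give $\hat S\le B(n)S_Q(q)$. □

The query need not be linear. For instance, it can be a chi-squared statistic rounded to fixed precision, the application that motivates [16, Example 4.1].

COROLLARY 4.1. *For every fixed rational $\epsilon>0$, there is a polynomial-time mechanism with an NP oracle that, for every $Q$ and every count query $q$, is $\epsilon$-private and has error at most $B(n)S_Q(q)/\epsilon$.*

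PROOF. The number $\hat S$ depends only on public information. Add discrete Laplace noise of scale $\hat S/\epsilon$, or no noise if $\hat S=0$. This is $\epsilon$-private because $\hat S\ge S_Q(q)$. The noise has mean absolute value at most $\hat S/\epsilon$, and it can be sampled exactly in expected polynomial time [4]. □

Combine this with Proposition 2.1 and Theorem 3.3. Unless the polynomial hierarchy collapses, the best ratio to the optimal error that a polynomial-time mechanism with an NP oracle can guarantee has exponent exactly $1$ in $n$.

## 5. RELATED WORK

Induced neighbors, the NP-hardness results and the conjecture are due to Kifer and Machanavajjhala [16], who returned to deterministic constraints in the Pufferfish framework [17]. He, Machanavajjhala and Ding [14] proved NP-hardness of computing sensitivity under Blowfish policies and analyzed the case of sparse constraints. Recent treatments of exact statistics, such as integer subspace differential privacy [9] and semi-differential privacy [5], protect different pairs of databases. Our theorems do not address those definitions.

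Neel, Roth and Wu [20] studied private algorithms with access to optimization oracles. They asked whether such oracles suffice for every privately solvable task. Theorem 3.3 gives a conditional negative answer to the analogous question for induced neighbors. It does not settle their question for ordinary differential privacy.

Differences of induced neighbors are elements of the Graver basis of the constraint matrix. Hardness at the level of NP and coNP is known for Hilbert and Graver bases [10, 6] and for the ranges of cells in three-way tables [7]. Lemma 3.4 is an adaptation of the universality theorem of De Loera and Onn [8].

The covering radius of a lattice is an earlier example of a problem that is hard for the second level of the hierarchy [13] and moves to a lower level under approximation [12]. Certifying the absence of lattice points by short dual vectors goes back to Lagarias, Lenstra and Schnorr [18]. Aharonov and Regev [1] improved such certificates by using many dual vectors at once, and Section 4 borrows that idea. Its main external ingredient is the theorem of Reis and Rothvoss [21]. The choice of an extremal subspace in Lemma 4.1 follows the style of the filtration arguments used there.

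## 6. CONCLUSIONS

Bounding the sensitivity over induced neighbors is $\Pi_2^p$-complete, already for three attributes with published two-way marginals. Unless the polynomial hierarchy collapses, a polynomial-time curator with an ideal NP solver must in the worst case accept error nearly $n$ times the optimum, whatever mechanism is used. A factor $O(n\log^6 n)$ suffices.

Our hard instances contain many zero marginals, and our bounds are stated in terms of live cells. It remains open whether the problem is equally hard when only one-way histograms are published. It is also open whether an NP oracle can achieve a factor polynomial in the number of published counts alone.
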